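# The Statistical and Computational Cost of Robust Variable Selection in Sparse Additive Models with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strong the components of a sparse additive model must be for exact variable selection when a fraction $\varepsilon$ of the data are outliers in Huber's sense. The $p$ covariates are independent and uniform, at most $q$ components are nonzero, each has periodic Sobolev smoothness $d>1/2$, and the error is independent of the covariates with bounded second moment. For $n\gtrsim q\log p$ we determine the minimax signal strength, up to constants and a factor $\sqrt{\log n}$ in $\varepsilon$. It is governed by an effective noise variance $1+q(q/n)^{2d}$, and it is attained by a density power divergence fit followed by a screening step. For signals of fixed size and $p$ polynomial in $q$, a small fixed fraction of outliers raises the required sample size from at most $q$ to $q^{1+1/(2d)}$, up to logarithms. A polynomial-time algorithm attains the threshold up to logarithms if only responses are contaminated or if $\varepsilon^2q\le1$. Otherwise it also needs about $\varepsilon^2q^2\rho^{-1/d}$ observations at signal strength $\rho$. For $p\ge q^2$ we match this requirement, up to logarithms, by a lower bound against low-degree statistics in an associated testing problem.

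## 1 Introduction

An additive model [1] describes a response through a sum of univariate functions,
$$
Y=f(X)+\xi,\qquad f(X)=\sum_{j=1}^p g_j(X_j),\qquad \mathbb E g_j(X_j)=0. \tag{1}
$$
In high dimensions one assumes that $S=\{j:g_j\ne0\}$ has at most $q$ elements, and tries to recover $S$ from $n$ observations. The difficulty is measured by the smallest signal strength $\rho=\min_{j\in S}\|g_j\|$ at which this can be done, where $\|\cdot\|$ is the $L_2$ norm.

For clean data, Huang, Horowitz and Wei [2] proved selection consistency with $q$ fixed. In the white noise model with smoothness $d$, the squared threshold has order $\log p/n+(\sqrt{\log p}/n)^{4d/(4d+1)}$; see [3] and [4, Remark 5]. Wahl [4] treated regression with growing $q$ and dependent covariates. His conditions include $n\gtrsim q^{1+1/(2d)}\rho^{-1/d}\log^4p$, which he noted has no counterpart in white noise.

For data with outliers, Chatla and Mandal [5] combined the density power divergence (DPD) loss [6] with a nonconcave penalty. Their asymptotic theory has fixed $q$ and i.i.d. sub-Weibull errors, and robustness is assessed through the influence function. Minimax theory under contamination is available for nonparametric estimation [7, 8, 9], and for robust or tolerant detection of a single signal [10, 11]. In sparse linear regression, $n\gtrsim q\log p$ observations still identify coefficients of fixed size when a small fraction are outliers [8]. Efficient algorithms use about $q^2$ observations [12, 13], and there is evidence that they must [14].

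These results do not say what outliers cost when many smooth components have to be selected. We show that the cost is polynomial even with unlimited computation. The reason is that $n$ observations resolve only about $n/q$ frequencies of each component. The unresolved parts add up to noise of variance $q(q/n)^{2d}$. In clean data this noise averages out. In contaminated data, outliers can hide in it and create a bias of $\varepsilon$ times its standard deviation.

There are two contributions, both for independent uniform covariates and periodic Sobolev components.

- For $n\gtrsim q\log p$, we find the minimax signal strength up to a factor $\sqrt{\log n}$ in $\varepsilon$ (Theorems 1 and 2). When $\varepsilon=0$ the result is sharp up to constants, which closes the gap noted in [4] for this design.
- We give a polynomial-time selector (Theorem 3). It needs one additional condition when covariates are contaminated and $\varepsilon^2q>1$. For $p\ge q^2$, a low-degree lower bound matches that condition up to logarithms (Theorem 4).

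Section 2 gives background and Section 3 describes the procedures. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Contamination and the density power divergence

Let $P_f$ be the law of $(X,Y)$ in (1). As in Huber's model [15], we observe $n$ independent draws from
$$
(1-\varepsilon)P_f+\varepsilon Q,\qquad 0\le\varepsilon\le 1/2, \tag{2}
$$
with $Q$ unknown. We speak of *general outliers* if $Q$ is any law on $[0,1]^p\times\mathbb R$. We speak of *response outliers* if $Q$ has the same covariate marginal as $P_f$, while its conditional law of $Y$ given $X$ is arbitrary, as in [16].

For a normal working model with fixed scale $\sigma$ and tuning parameter $\nu$, minimizing the DPD over regression functions $h$ amounts to maximizing
$$
\sum_i\exp\{-(Y_i-h(X_i))^2/(2s^2)\},\qquad s^2=\sigma^2/\nu. \tag{3}
$$
We will set $s$ at the size of the unresolved signal instead of estimating it.

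### 2.2 Low-degree statistics

A statistic has *degree at most $D$* if it is a sum of square-integrable terms, each depending on all the responses and on at most $D$ of the $np$ entries $X_{ij}$. This is the notion of coordinate degree [17, 18]. Failure of all statistics of polylogarithmic degree is standard evidence of computational hardness. It is not a proof that every polynomial-time algorithm fails.

## 3 Methodology

The procedures use $d,q,\rho$ and $\varepsilon$. Constants $c,C,c_1,\dots$ depend only on $d$ unless stated otherwise, and $c,C$ may change from line to line.

### 3.1 Basis

Let $\phi_{2k-1}(x)=\sqrt2\cos(2\pi kx)$ and $\phi_{2k}(x)=\sqrt2\sin(2\pi kx)$. Write $\Phi_m=(\phi_1,\dots,\phi_m)^T$, and let $\Pi_m$ be the projection onto the span of these functions. For $d>1/2$ define
$$
\mathcal H=\Big\{g=\sum_{k\ge1}\beta_k\phi_k:\ \|g\|_{\mathcal H}^2=\sum_k k^{2d}\beta_k^2\le1\Big\},\qquad B=\Big(2\sum_k k^{-2d}\Big)^{1/2}.
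$$
A *pilot* is an additive function $\hat f=\sum_j\hat g_j$ with components in $\mathcal H$, computed from the first $\lfloor n/2\rfloor$ observations. It is *$s$-accurate* if $P_f(|Y-\hat f(X)|\le s)\ge0.9$, with $\hat f$ held fixed. For a pilot that uses $M$ basis functions per component, put
$$
\tau_M=(1+qM^{-2d})^{1/2},\qquad s=B+32\tau_M .
$$

### 3.2 The DPD pilot

Take $M=\lfloor c_1n/q\rfloor$ with $c_1$ small. Maximize (3) over additive functions with at most $q$ nonzero components, each in $\Pi_M\mathcal H$.

### 3.3 Screening

Let $m=\lceil(10/\rho)^{1/d}\rceil$. For each $j$, truncate the partial residual $Y_i-\sum_{k\ne j}\hat g_k(X_{ik})$ to $[-4s,4s]$, and multiply it by $\Phi_m(X_{ij})$. Let $\bar Z_j$ and $\bar Z_j'$ be the averages of these vectors over two unused blocks of $\lfloor n/4\rfloor$ observations. The selector is
$$
\hat S=\{j:\langle\bar Z_j,\bar Z_j'\rangle\ge\rho^2/4\}.
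$$
This is a bounded version of the quadratic test of nonparametric signal detection [19].

### 3.4 A polynomial-time pilot

The second pilot is a thresholded gradient method for the DPD loss with a decreasing scale. Robust hard thresholding appears in [13], and filtering on covariates alone in [20]. Here a variable is represented at a coarse resolution until it enters the fit, and at the full resolution afterwards.

Let $\ell=\lceil\log(pn)\rceil$ and
$$
N=\Big\lfloor \frac n{2\ell}\Big\rfloor,\quad M=\Big\lfloor \frac{c_2N}{q\ell}\Big\rfloor,\quad m_0=\min(m,M),\quad \bar\varepsilon=2\varepsilon+\frac{C_0\ell}N,\quad \beta=C_0\sqrt{\frac{m_0\ell}N}.
$$
Here $c_2$ is small, while $C_0$ and the constant $K$ below are large. Start from $h=0$, $A=\emptyset$ and $\delta=\sqrt q$. While $\delta\ge10\tau_M$, carry out the following steps on $N$ fresh observations.

1. Let $\Psi_j(x)=\Phi_M(x_j)$ for $j\in A$ and $\Psi_j(x)=\Phi_{m_0}(x_j)$ for $j\notin A$. Stack all the blocks into $\Psi$, and those in $A$ into $\Psi_A$. Identify the span $V$ of the entries of $\Psi$ with its coefficient space.

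2. For response outliers, set $w_i=1$. For general outliers, find $w\in[0,1]^N$ with $\sum_iw_i\ge(1-\bar\varepsilon)N$ such that, writing $\mathbb E_w=N^{-1}\sum_iw_i\delta_{X_i}$,
$$
\mathbb E_w\Psi_A\Psi_A^T\preceq2I,\qquad \mathbb E_w\Psi_j\Psi_j^T\preceq2I,\qquad \|\mathbb E_w\Psi_j\Psi_k^T\|_{\rm op}\le\beta \tag{4}
$$
for all distinct $j,k\notin A$. Stop if there is no such $w$.

3. With $\psi(u)=u\exp\{-u^2/(2K^2\delta^2)\}$, compute $\hat G=N^{-1}\sum_iw_i\,\psi(Y_i-h(X_i))\Psi(X_i)$.

4. Keep the $q$ components of $h+\hat G$ with the largest norms, and project each onto $\mathcal H$. This gives the new $h$ and $A$. Halve $\delta$.

The pilot is the final $h$. There are at most $\ell$ rounds. Step 2 is a semidefinite feasibility problem, and an approximate solution, with $\bar\varepsilon$ and the bounds in (4) doubled, changes only constants. The running time is therefore polynomial in $n$ and $p$.

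## 4 Theoretical results

We use the following assumptions.

**A1.** Each $g_j$ belongs to $\mathcal H$, with $d>1/2$.

**A2.** $X$ is uniform on $[0,1]^p$.

**A3.** $|S|\le q$, where $2\le q\le p/2$, and $\|g_j\|\ge\rho$ for $j\in S$, where $0<\rho\le1$.

**A4.** $\xi$ is independent of $X$, and $\mathbb E\xi^2\le1$.

Assumption A2 is stronger than the design condition in [5]. On the other hand, A3 lets $q$ grow, and A4 requires no exponential tails, symmetry or centering. The *risk* of a selector is the supremum of $\mathbb P(\hat S\ne S)$ over all models (2) that satisfy A1–A4 and have outliers of the given type.

Fix $b\in C_c^\infty(0,1)$ with $\|b\|=1$ and $b(1-x)=-b(x)$. Two elementary facts are used throughout.

**Fact 1.** If $g\in\mathcal H$, then $\|g\|\le1$, $\|g\|_\infty\le B$ and $\|g-\Pi_mg\|\le m^{-d}$.

**Fact 2.** If $g(x)=\sum_{k=1}^m\theta_kb(mx-k+1)$, then $\|g\|^2=m^{-1}\sum_k\theta_k^2$ and $\|g\|_{\mathcal H}\le Cm^d\|g\|$.

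The last bound follows by differentiating $\lceil d\rceil$ times and applying Hölder's inequality to the Fourier coefficients.

Put $\gamma=2d/(2d+1)$ for general outliers and $\gamma=1$ for response outliers. Define
$$
r^2(s,\varepsilon)=\frac{s^2\log p}{n}+\Big(\frac{s^2\sqrt{\log p}}{n}\Big)^{\frac{4d}{4d+1}}+(\varepsilon s)^{2\gamma},\qquad \tau^2=1+q\Big(\frac qn\Big)^{2d}. \tag{5}
$$

**Theorem 1.** *Assume A1–A4, with either type of outliers. If $n\ge Cq\log p$ and $\rho\ge C\,r(\tau,\varepsilon)$, then screening with the DPD pilot has risk at most $1/p$.*

**Theorem 2.** *Assume A1–A4, with either type of outliers. If $n\ge q\log p$ and*
$$
\rho\le c\min\{1,\ r(\tau,\varepsilon/\sqrt{\log n})\},
$$
*then every selector has risk at least $1/3$. This holds even if $\xi$ is known to be standard normal.*

The first two terms of $r^2(\tau,\varepsilon)$ are the white noise threshold at noise level $\tau$. The third is the signal that outliers can erase or imitate. The level $\tau$ stays bounded exactly when $n\gtrsim q^{1+1/(2d)}$.

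The proof of Theorem 2 builds on three known ideas. Dense unlearnable signals behave like noise [21]. Nearby laws can be made equal by contamination [22]. Mixing laws whose Fourier transforms agree near zero are hard to distinguish after Gaussian smoothing [23].

The next result concerns computation. Let $\bar\tau^2=1+q(q\ell^2/n)^{2d}$, so that $\bar\tau\le\ell^{2d}\tau$.

**Theorem 3.** *Assume A1–A4, $n\ge Cq\ell^2$ and $\rho\ge C\,r(\bar\tau,\varepsilon)$. If the outliers are general and $\varepsilon^2q>1$, assume also that*
$$
n\ge C\varepsilon^2q^2\rho^{-1/d}\ell^2. \tag{6}
$$
*Then screening with the pilot of Section 3.4 runs in polynomial time and has risk at most $1/p$.*

### 4.1 Computational limits

**Theorem 4.** *Let $D\ge2$, $p\ge q^2$, $\varepsilon^2q\ge CD^3$ and $q^{-1/2}\le\rho\le c$. There are two laws $\mathbb P$ and $\mathbb Q$ for the sample with the following properties.*

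*(i) $\mathbb P$ is a mixture of models (2) with general outliers, each satisfying A1–A4 with normal errors and $1\in S$.*

*(ii) Under $\mathbb Q$ the covariates are i.i.d. uniform and independent of the responses.*

*(iii) If $\Delta:=CD^5n/(\varepsilon^2q^2\rho^{-1/d})\le1$, then every statistic $T$ of degree at most $D$ satisfies*
$$
(\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T)^2\le\Delta\operatorname{Var}_{\mathbb Q}T .
$$

Any successful selector distinguishes $\mathbb P$ from $\mathbb Q$ at essentially the same computational cost. Permute the variables at random, run the selector, and decide for $\mathbb P$ if it returns at most $q$ variables, among them the original variable 1. The error is at most $q/p$ under $\mathbb Q$, and at most the risk under $\mathbb P$.

For polylogarithmic $D$, Theorem 4 thus matches (6) up to logarithms. Its conditions on $\rho$ and $\varepsilon^2q$ exclude only cases that Theorem 2 covers up to logarithms. Indeed, suppose $\varepsilon^2q>1$. Then $\rho<q^{-1/2}$ implies $\rho<\varepsilon$. Also, the signal strength $(\varepsilon^2q^2/n)^d$ demanded by (6) is at most $(\varepsilon^2q)^{d-1/2}\varepsilon\tau$.

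The results take a simple form for signals of fixed size.

**Corollary 1.** *Assume A1–A4. Fix $\rho\le c$, $0<\varepsilon\le c\rho^{1+1/(2d)}$ and $a\ge2$, and let $q\to\infty$ with $q^2\le p\le q^a$. The following hold with constants that may also depend on $\rho,\varepsilon$ and $a$.*

*(a) Without outliers, $n\ge Cq\log q$ suffices for risk $1/p$, in polynomial time.*

*(b) With either type of outliers, $n\ge Cq^{1+1/(2d)}$ suffices. Every selector has risk at least $1/3$ if $n\le cq(q/\log q)^{1/(2d)}$.*

*(c) In polynomial time, $n\ge Cq^{1+1/(2d)}\log^2q$ suffices for response outliers, and $n\ge Cq^2\log^2q$ suffices for general outliers.*

*(d) If $n\le q^{2-\eta}$ for a fixed $\eta\in(0,1)$, then $\Delta\to0$ in Theorem 4 for all $2\le D\le q^{\eta/6}$.*

For $d=2$, the three sample sizes are $q$, $q^{5/4}$ and $q^2$, up to logarithms.

## 5 Summary and Conclusions

Without outliers, strong components can be selected long before the regression function can be estimated to bounded error. A fixed fraction of outliers removes this advantage, up to logarithms. The DPD loss is sufficient for near-optimal selection once its scale reflects the unresolved signal. Outliers in the covariates create a further obstacle, which is computational as far as low-degree evidence goes.

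Several questions remain open. We do not know whether the factor $\sqrt{\log n}$ in Theorem 2 is needed. The procedures do not adapt to $d,q,\rho$ or $\varepsilon$. The upper bounds use independence of the covariates. They also use independence of the observations, so they do not cover an adversary who inspects the whole sample before altering it.

---

# Supplementary Material

Throughout, $\varphi$ is the standard normal density. For vectors, $\|\cdot\|$ is the Euclidean norm.

## S1 Screening and the DPD pilot

**Lemma 1.** *Fix an $s$-accurate pilot with $s\ge B$. If $\rho\ge C\,r(s,\varepsilon)$, then $\hat S=S$ with probability at least $1-1/(2p)$.*

*Proof.* Write $L=\log p$. We have $m\le C\rho^{-1/d}\le C\rho^{-2}$. The hypothesis therefore gives, with $c$ as small as we wish,
$$
mL\le Cn,\qquad s^2(\sqrt{mL}+L)/n\le c\rho^2. \tag{S1}
$$
It also gives $\varepsilon s\sqrt m\le c\rho$ for general outliers, so that $\varepsilon m\le C$. For response outliers it gives $\varepsilon s\le c\rho$.

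Fix $j$ and let $Z$ be one of the vectors averaged in $\bar Z_j$. Let $\mu_0$ be its mean under $P_f$, and $\mu$ its mean under (2).

Under $P_f$ the partial residual is $g_j(X_j)+\zeta$, with $\zeta$ independent of $X_j$. Since $\zeta$ differs from $Y-\hat f(X)$ by at most $2B$, we have $P_f(|\zeta|\le3s)\ge0.9$. Let $H(u)$ be the mean of $u+\zeta$ truncated to $[-4s,4s]$. Then $0.9\le H'\le1$ almost everywhere on $[-B,B]$. Hence $H(g_j)=H(0)+g_j+e$ with $|e|\le0.1|g_j|$, and $\|\mu_0\|=\|\Pi_m(g_j+e)\|$. By Fact 1, $\|\mu_0\|\ge0.8\rho$ for $j\in S$, while $\mu_0=0$ for $j\notin S$.

For general outliers, $\|Z\|\le4s\sqrt{2m}$ gives $\|\mu-\mu_0\|\le8\varepsilon s\sqrt{2m}$. For response outliers, Bessel's inequality gives $\|\mu-\mu_0\|\le8\varepsilon s$. In both cases $\|\mu-\mu_0\|\le0.1\rho$, and $\mathbb E\langle Z,v\rangle^2\le Cs^2$ for unit vectors $v$.

Put $u=\bar Z_j-\mu$ and $u'=\bar Z_j'-\mu$. Because $mL\le Cn$, the inequalities of Bernstein and Talagrand show that each of the bounds
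$$
|\langle u,v\rangle|\le Cs\|v\|\sqrt{L/n}\quad(v\text{ fixed}),\qquad \|u\|\le Cs\sqrt{(m+L)/n}
$$
fails with probability at most $p^{-4}$. The same holds for $u'$. Apply the first bound to $\langle u,\mu\rangle$, to $\langle u',\mu\rangle$ and, conditionally on $u$, to $\langle u',u\rangle$. By (S1),
$$
\big|\langle\bar Z_j,\bar Z_j'\rangle-\|\mu\|^2\big|\le\|\mu\|^2/4+0.1\rho^2 .
$$
The statistic is thus above $0.26\rho^2$ for $j\in S$ and below $0.12\rho^2$ otherwise. The total failure probability is at most $4p^{-3}\le1/(2p)$. ∎

**Proof of Theorem 1.** Let $k_h(x,y)=\exp\{-(y-h(x))^2/(2s^2)\}$. This function is an average of indicators of sets $\{|y-h(x)|\le z\}$. For each support of size $q$, such a set is an intersection of two positivity sets from a function space of dimension $qM+2$. By Sauer's lemma, the logarithm of the growth function of all these sets on $n$ points is at most
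$$
q\log p+2(qM+2)\log\frac{en}{qM+2}.
$$
This is an arbitrarily small multiple of $n$ when $c_1$ is small and $C$ is large. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/(2p)$, every empirical mean of $k_h$ is within $0.005$ of its mean under (2).

The hypothesis $1\ge\rho\ge C\varepsilon^\gamma$ gives $\varepsilon\le0.005$. So every empirical mean is within $0.01$ of $P_fk_h$.

The candidate $f_M=\sum_j\Pi_Mg_j$ satisfies $P_f(Y-f_M)^2\le\tau_M^2$, and hence $P_fk_{f_M}\ge0.99$. It follows that $P_fk_{\hat f}\ge0.97$, so
$$
P_f(|Y-\hat f(X)|>s)\le\frac{0.03}{1-e^{-1/2}}<0.1 .
$$
Finally $s\le C\tau$, so $r(s,\varepsilon)\le Cr(\tau,\varepsilon)$, and Lemma 1 applies. ∎

## S2 The statistical lower bound

**Lemma 2.** *Let $n\ge q\log p$, let the $X_i$ be uniform, and let the $\xi_i$ be standard normal. There are a number $t\ge\max(1,c\tau)$ and a random function $F=\sum_{j<q}g_j$, independent of the $X_i$ and $\xi_i$, with the following properties.*

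*(a) With probability at least $0.98$, all its components lie in $\mathcal H$ and have norm at least $1/4$.*

*(b) On an event $\mathcal E$ of probability at least $0.98$, determined by $(X_{ij})_{i\le n,j<q}$, the vector $(F(X_i)+\xi_i)_{i\le n}$ is conditionally Gaussian given the covariates, with covariance $\succeq t^2I$.*

*Proof.* We choose a large constant $C_2$, and then a much larger constant $C_3$. If $q(q/n)^{2d}\le C_3$, take $g_j=\phi_1/2$ and $t=1$. Otherwise $q>C_3$ and $n\le q^2$. Put $M=\lceil C_2n/q\rceil$ and
$$
g_j(x)=\tfrac12\phi_1(x)+cM^{-d}\sum_{k=1}^M\theta_{jk}\,b(Mx-k+1),
$$
with independent standard normal $\theta_{jk}$. Since $M\ge C_2\log p$, with probability at least $1-qe^{-M/2}\ge0.98$ we have $\sum_k\theta_{jk}^2\le4M$ for all $j$. By Fact 2 the random parts then have $\mathcal H$-norm at most $1/4$, for $c$ small. This proves (a).

The covariance in (b) is $I+c^2M^{-2d}GG^T$, where $G_{i,(j,k)}=b(MX_{ij}-k+1)$. It suffices to show that $GG^T\succeq(q/4)I$ with probability $0.98$, because we can then take $t^2=1+c^2qM^{-2d}/4$.

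We use the following bound from [24]. Let $Z$ have $n$ rows and independent centered Gaussian entries. Let $v_r$, $v_c$ and $v_*$ be the largest row sum, column sum and entry of its matrix of variances. Then
$$
\mathbb E\|ZZ^T-\mathbb EZZ^T\|_{\rm op}\le C\big(\sqrt{v_rv_c}+v_c+\sqrt{v_rv_*\log n}+v_*\log n\big). \tag{S2}
$$

By Chernoff bounds, with probability at least $0.99$ every diagonal entry of $GG^T$ is at least $q/2$, and every column of $G$ has at most $2q/C_2$ nonzero entries. Condition on the absolute values of the entries of $G$, on this event. By antisymmetry of $b$, the nonzero entries have independent symmetric signs.

Multiply the entries of $G$ by independent absolute values of standard normals, obtaining $Z$. This matrix has independent Gaussian entries, with $v_r\le Cq$, $v_c\le Cq/C_2$ and $v_*\le C$. Averaging $ZZ^T-\mathbb EZZ^T$ over the multipliers gives $2/\pi$ times the off-diagonal part of $GG^T$. By Jensen's inequality and (S2), that part has expected norm at most
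$$
C\big(q/\sqrt{C_2}+\sqrt{q\log q}\big)\le q/400 .
$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: Reduction.* Write $X'=(X_q,\dots,X_p)$. Given a law $H$ for a pair $(X',V)$, generate the first $q-1$ covariates independently and uniformly, and set $Y=F(X)+V+\xi$. Suppose $H$ is an $\varepsilon$-contamination of the law of $(X',g(X_j))$ with $X'$ uniform and $j\ge q$. Then, given $F$, the observation follows (2) with $f=F+g(x_j)$. The outliers are response outliers if $X'$ is uniform under $H$.

Call the *reduced experiment* the observation of $(X_i',V_i+tZ_i)_{i\le n}$, with independent standard normal $Z_i$. By Lemma 2(b), the full sample, averaged over $F$ and conditioned on $\mathcal E$, can be simulated from the reduced one without knowing $H$. One draws the remaining covariates and adds an independent Gaussian vector to the responses.

We construct hypotheses on $H$, with distinct supports, such that every test in the reduced experiment errs with probability at least $0.45$ under one of them. Every selector then has risk at least $0.98\cdot0.45-0.02>1/3$.

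Let $m=\lfloor c_3\rho^{-1/d}\rfloor$, where $c_3\le1$ is so small that the functions in Fact 2 with norm $\rho$ lie in $\mathcal H$. Since $\rho$ is small, $m\ge1$. The hypothesis of the theorem makes $\rho^2$ a small multiple of at least one of the three terms of $r^2(\tau,\varepsilon/\sqrt{\log n})$.

*Step 2: The first two terms.* We use no outliers. Under $\mathbb P_0$ let $V=0$. Under $\mathbb P_j$, for $q\le j\le p$, draw $\omega$ uniformly from $\{\pm1\}^m$ and let $V=g_\omega(X_j)$, where
$$
g_\omega(x)=\rho\sum_{k=1}^m\omega_kb(mx-k+1). \tag{S3}
$$
We have $\|g_\omega\|_\infty\le1\le t$. Put $\Lambda=n\rho^2/t^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$
\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\log\mathbb E_{\omega,\omega'}\Big(\int_0^1e^{g_\omega g_{\omega'}/t^2}\Big)^n\le m\log\cosh\frac\Lambda m+\frac{Cn\rho^4}{t^4}\le C\min\Big\{\Lambda,\ \frac{\Lambda^2}m+\rho^2\Big\}.
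$$
For the last step, note that $n\rho^4/t^4\le\Lambda$ always. It is at most $\Lambda^2/m$ if $m\le n$, and at most $m\rho^4\le\rho^2$ otherwise.

If $\rho^2$ is a small multiple of either of the first two terms, the divergence is therefore at most $\alpha\log J$, with $J=p-q+1$ and $\alpha$ as small as we wish. By [25, Theorem 2.5], every test has maximal error at least
$$
\frac{\sqrt J}{1+\sqrt J}\Big(1-2\alpha-\sqrt{2\alpha/\log J}\Big)\ge0.45 .
$$

*Step 3: The third term.* For general outliers take $g(x)=\rho\sqrt m\,b(mx)$ and $\bar g=|g|$. For response outliers take $g=\rho b$ and $\bar g\equiv\|g\|_\infty$. In both cases $g\in\mathcal H$, $\|g\|=\rho$ and $\int\bar g\le C\rho^{1/\gamma}$.

Fix a real Schwartz function $\kappa_0$ whose Fourier transform equals 1 on $[-1,1]$. Put
$$
\Omega=C_4\sqrt{\log n},\qquad \kappa(v)=\frac\Omega t\,\kappa_0\Big(\frac{\Omega v}t\Big),\qquad \eta_x=(\delta_{g(x)}-\delta_0)*\kappa .
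$$
The positive and negative parts of $\eta_x$ have equal mass, at most $w(x):=\|\kappa_0'\|_1\Omega\bar g(x)/t$. Add the same multiple of $\delta_0$ to both parts, obtaining measures $\eta_x^\pm$ of mass $w(x)$ with difference $\eta_x$. If $\rho^2$ is a small multiple of the third term, then $\bar w:=\int w\le\varepsilon$.

Define two laws for $(X_q,V)$, leaving the other covariates independent and uniform:
$$
H_0=\frac{dx\,(\delta_0+\eta_x^+)}{1+\bar w},\qquad H_1=\frac{dx\,(\delta_{g(x)}+\eta_x^-)}{1+\bar w}.
$$
These contaminate the models with components $0$ and $g$ at a level at most $\varepsilon$. A smaller level is allowed in (2), since $Q$ may contain a part of $P_f$. When $\bar g$ is constant, $X_q$ remains uniform.

For each $x$, the difference of the numerators is $(\delta_{g(x)}-\delta_0)*(\delta_0-\kappa)$. After adding $tZ$, the two laws are therefore within total variation distance $\|h\|_1$, where
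$$
\hat h(u)=e^{-u^2/2}\{1-\hat\kappa_0(u/\Omega)\}.
$$
This transform vanishes on $[-\Omega,\Omega]$. Hence
$$
\|h\|_1\le C(\|\hat h\|_2+\|\hat h'\|_2)\le Ce^{-\Omega^2/4}\le0.1/n
$$
for $C_4$ large. The two reduced samples are within total variation distance $0.1$, so every test has maximal error at least $0.45$. ∎

## S3 The polynomial-time algorithm

**Proof of Theorem 3.** Condition on the previous rounds, and suppose that $\|f-h\|\le\delta$. This holds initially by Fact 1. We show that the next iterate has error at most $\delta/2$, with probability at least $1-(pn)^{-3}$. Write $R=f-h$, and let $\Pi_V$ be the projection onto $V$. Note that $h\in V$ and $\delta\ge1$.

*Step 1: Approximation.* For $j\in S\cap A$, the part of $g_j$ outside $V$ has norm at most $M^{-d}$. For $j\in S\setminus A$, it has norm at most $m_0^{-d}\le\max(M^{-d},\|g_j\|/10)$. Also $\sum_{j\in S\setminus A}\|g_j\|^2\le\delta^2$. Hence
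$$
\|f-\Pi_Vf\|\le\sqrt q\,M^{-d}+\delta/10\le\delta/5. \tag{S4}
$$

*Step 2: The population gradient.* Let $\bar\psi(u)=\mathbb E\psi(u+\xi)$ and
$$
G=P_f\{\psi(Y-h(X))\Psi(X)\}=\Pi_V\bar\psi(R).
$$
Since $|\psi'(u)-1|\le C|u|/(K\delta)$ and $\mathbb E|\xi|\le1$,
$$
|\bar\psi(u)-\bar\psi(0)-u|\le C(u^2+|u|)/(K\delta).
$$
The components of $R$ are independent, centered and bounded by $2B$, so $\mathbb ER^4\le3\delta^4+4B^2\delta^2$. Constants are orthogonal to $V$. Fixing $K$ large, we obtain
$$
\|G-\Pi_VR\|\le C\delta/K\le\delta/20. \tag{S5}
$$

*Step 3: The empirical gradient.* We claim that
$$
|\langle\hat G-G,v\rangle|\le\delta/10 \tag{S6}
$$
for all unit vectors $v\in V$ with at most $2q$ nonzero components. Such a vector has at most $2qM$ nonzero coordinates. Recall that $|\psi|\le K\delta$, and that the hypotheses make $\varepsilon$ as small as we wish.

For response outliers, Bessel's inequality gives $\|\mathbb E\hat G-G\|\le2\varepsilon K\delta$. Hoeffding's inequality bounds all coordinates of $\hat G-\mathbb E\hat G$ by $CK\delta\sqrt{\ell/N}$. The left side of (S6) is thus at most $CK\delta(\varepsilon+\sqrt{c_2})$, which proves the claim for $c_2$ small.

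For general outliers, let $w_i^*$ indicate that observation $i$ was drawn from $P_f$. Let $G^*$ be $\hat G$ computed with these weights. Its mean is $(1-\varepsilon)G$, so the preceding bound holds for $G^*$.

The weights $w^*$ are feasible with the required probability. Bernstein's inequality gives the constraint on their sum. The matrix Chernoff inequality [26] gives the first two constraints in (4), since $\|\Psi_A\|^2$ and $\|\Psi_j\|^2$ are at most $2qM\le2c_2N/\ell$. The matrix Bernstein inequality [26] gives the third, since $w_i^*\Psi_j\Psi_k^T$ is centered, with norm and matrix variance at most $2m_0$.

For any feasible $w$, split $v$ into its parts inside and outside $A$. Then (4) gives
$$
\mathbb E_wv^2\le4+2\beta\Big(\sum_{j\notin A}\|v_j\|\Big)^2\le4(1+q\beta).
$$
Moreover $\sum_i|w_i-w_i^*|\le2\bar\varepsilon N$ and $|w_i-w_i^*|\le w_i+w_i^*$. By the Cauchy–Schwarz inequality,
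$$
|\langle\hat G-G^*,v\rangle|\le4K\delta\sqrt{\bar\varepsilon(1+q\beta)} .
$$
The quantity $\bar\varepsilon(1+q\beta)$ can be made as small as we wish. If $\varepsilon^2q\le1$, then $\varepsilon q\beta\le C_0\sqrt{c_2}$ because $m_0\le M$. If $\varepsilon^2q>1$, then $\varepsilon q\beta$ is small by (6) because $m_0\le C\rho^{-1/d}$. The remaining terms are small because $\varepsilon$ is small and $q\ell/N\le c_2$. This proves (S6).

*Step 4: Thresholding.* Let $u=h+\hat G$, let $A'$ be the new support, and put $U=A'\cup S$. The function $u_{A'}$ is a best approximation of $u_U$ with $q$ components. By (S5) and (S6),
$$
\|u_{A'}-\Pi_Vf\|\le2\|u_U-\Pi_Vf\|=2\|(\hat G-\Pi_VR)_U\|\le0.3\,\delta .
$$
Projection onto the convex set $\mathcal H$ cannot increase this distance. With (S4), the new error is at most $\delta/2$.

By a union bound over the rounds, the output satisfies $\|f-h\|\le10\tau_M$ with probability at least $1-1/(2p)$. Then $P_f(Y-h)^2\le101\tau_M^2$, and the pilot is $s$-accurate by Markov's inequality. Since $s\le C\bar\tau$, Lemma 1 completes the proof. ∎

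## S4 The low-degree lower bound

In this section the hypotheses of Theorem 4 hold. In particular $q$ is large, $2D\le\sqrt q$ and $\varepsilon\ge q^{-1/2}$. Let $\mu$ be the law of $\rho b(X_1)$, which is symmetric. Put $\pi_k=\varphi*\mu^{*k}$ and $\sigma=\rho\sqrt q\in[1,\sqrt q]$. Let $W$ be the Cauchy density with scale $\sigma$.

**Lemma 3.** *For $q/2\le k\le q$ and $0\le l\le\sqrt q$,*
$$
|\pi_k^{(l)}(y)|\le C\big(C\sqrt{l+1}/\sigma\big)^l\,W(y).
$$
*In addition, $|\pi_q'|\le C\sqrt{\pi_qW}/\sigma$.*

*Proof.* The characteristic function $\chi$ of $b(X_1)$ satisfies $|\chi'(u)|\le|u|$ and $|\chi''|\le1$. The law of $b(X_1)$ has an absolutely continuous part, so $|\chi(u)|\le e^{-c\min(u^2,1)}$. We have $\hat\pi_k(u)=e^{-u^2/2}\chi(\rho u)^k$. Put
$$
E(u)=e^{-u^2/2}|\chi(\rho u)|^{k-2}\le e^{-c\sigma^2u^2}+e^{-cq}e^{-u^2/2}.
$$
Then
$$
|\hat\pi_k|\le E,\qquad |\hat\pi_k'|\le2\sigma^2|u|E,\qquad |\hat\pi_k''|\le C(\sigma^2+\sigma^4u^2)E .
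$$
For $i\le\sqrt q+2$ we have $e^{-cq}\le\sigma^{-i-1}$, and so $\int|u|^iE\le C(C\sqrt{i+1})^i\sigma^{-i-1}$. The first claim follows from Fourier inversion, in the form
$$
(1+y^2/\sigma^2)|\pi_k^{(l)}(y)|\le\int|u^l\hat\pi_k|+\sigma^{-2}\int|(u^l\hat\pi_k)''| .
$$
Since $\pi_q\ge0$, Taylor's formula gives $|\pi_q'|\le\pi_q/z+CzW/\sigma^2$ for $0<z\le\sigma$. The choice $z=c\sigma\sqrt{\pi_q/W}$ is admissible by the case $l=0$, and it gives the second claim. ∎

**Proof of Theorem 4.** The outliers will cancel all dependence between the response and any single covariate. For Gaussian linear regression, cancellation of low-order terms by outliers appears in [27].

*Step 1: The clean law.* Let $S$ consist of 1 and a uniformly chosen set of $q-1$ other indices. For $j\in S$ let $g_j=g_{\omega_j}$ as in (S3), with independent uniform sign vectors $\omega_j$. Here $m=\lfloor c_3\rho^{-1/d}\rfloor\le q$. Writing $g_j$ for $g_j(x_j)$, decompose
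$$
\delta_{g_j}=\mu+o_j+e_j,\qquad o_j=\tfrac12(\delta_{g_j}-\delta_{-g_j}),\qquad e_j=\tfrac12(\delta_{g_j}+\delta_{-g_j})-\mu .
$$
Both $o_j$ and $e_j$ average to zero over $x_j$. The clean density is therefore
$$
\varphi(y-f(x))=\sum_{O\subset U\subset S}\pi_{U,O}(x,y),
$$
where $\pi_{U,O}$ is $\pi_{q-|U|}$ convolved with the $o_j$ for $j\in O$ and the $e_j$ for $j\in U\setminus O$.

Let $a=\rho\|b\|_\infty$. Convolution with $o_j$ integrates the first derivative against a signed measure on $[-a,a]$ of total variation at most $a$. Convolution with $e_j$ does the same for the second derivative, with total variation at most $a^2$. Write $k=|U|$ and $i=|U\setminus O|$. Since $Da\le\sigma$, Lemma 3 gives, for $1\le k\le D$,
$$
|\pi_{U,O}(x,y)|\le(Ck/q)^{(k+i)/2}\,W(y). \tag{S7}
$$
Put $\lambda=(1-\varepsilon)\pi_q+\varepsilon W$. For $|z|\le a$ we have $|\pi_{q-1}'(y+z)-\pi_q'(y)|\le CaW(y)/\sigma^2$. The second part of Lemma 3 then gives
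$$
|\pi_{\{j\},\{j\}}|\le a|\pi_q'|+CW/q\le C\sqrt{\lambda W/q}. \tag{S8}
$$

*Step 2: The outliers.* Define
$$
v_j^o=-\frac{(1-\varepsilon)\pi_{\{j\},\{j\}}}{\varepsilon W},\qquad v_j^e=-\frac{(1-\varepsilon)\pi_{\{j\},\emptyset}}{\varepsilon W}.
$$
By (S7), $|v_j^o|\le C/(\varepsilon\sqrt q)$ and $|v_j^e|\le C/(\varepsilon q)$. Both bounds are at most $1/2$, and both functions average to zero over $x_j$. So $W(y)\prod_{j\in S}(1+v_j^o+v_j^e)$ is a probability density, and we take it as $Q$.

Let $\mathbb P$ be the law of the resulting sample, averaged over $S$ and $\omega$. Under $\mathbb Q$, let the observations be i.i.d. with density $\lambda(y)$ on $[0,1]^p\times\mathbb R$. Properties (i) and (ii) hold.

The likelihood ratio of one observation is bounded. It equals $\sum_{O\subset U\subset S}L_{U,O}$, where
$$
\lambda L_{U,O}=(1-\varepsilon)\pi_{U,O}+\varepsilon W\prod_{j\in O}v_j^o\prod_{j\in U\setminus O}v_j^e . \tag{S9}
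$$
Its Hoeffding components in $x$ are $L_U=\sum_OL_{U,O}$. By construction, $L_\emptyset=1$ and $L_{\{j\}}=0$.

*Step 3: Size of the components.* Norms and inner products are now taken under $\mathbb Q$. With $\vartheta=CD/(\varepsilon^2q)$, we claim that for $2\le k\le D$,
$$
\|L_{U,O}\|^2\le\varepsilon^2\vartheta^kq^{-i/2}. \tag{S10}
$$
We bound the squared norms of the two terms of (S9), after division by $\lambda\ge\varepsilon W$.

- By (S7), the first is at most $\varepsilon^{-1}(CD/q)^{k+i}$. This suffices because $\varepsilon^{-1}\le\varepsilon^{2-2k}$ and $D\le\sqrt q$.
- If $i\ge1$, the second is at most $\varepsilon\{C/(\varepsilon^2q)\}^kq^{-i}$. This suffices because $q^{-i/2}\le\varepsilon$.
- If $i=0$, apply (S8) to one factor. The second is then at most $(C/q)\{C/(\varepsilon^2q)\}^{k-1}$, which also suffices.

*Step 4: Two independent copies.* Let $(S',\omega')$ be an independent copy of $(S,\omega)$, with components $L_U'$. For $j\in S\cap S'$ put $\alpha_j=\langle\omega_j,\omega_j'\rangle/m$.

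Let $k_j$ be the index of the cell of length $1/m$ that contains $x_j$, and let $z_j=b(mx_j-k_j+1)$. Under $\mathbb Q$ these variables are independent, and $z_j$ is symmetric. The function $L_{U,O}$ is $\prod_{j\in O}\omega_{jk_j}$ times a function of $(y,(z_j)_{j\in U})$ that does not depend on $(S,\omega)$. That function is odd in $z_j$ for $j\in O$, and even for $j\in U\setminus O$. Hence, for $U\subset S\cap S'$,
$$
\langle L_U,L_U'\rangle=\sum_{O\subset U}\|L_{U,O}\|^2\prod_{j\in O}\alpha_j .
$$
For other $U$ the inner product is zero. Put $\Xi=\sum_{j\in S\cap S'}(|\alpha_j|+q^{-1/2})$. By (S10),
$$
\sum_{|U|=k}|\langle L_U,L_U'\rangle|\le\varepsilon^2(\vartheta\,\Xi)^k,\qquad 2\le k\le D .
$$

The variable $|S\cap S'|-1$ is hypergeometric with mean at most 1, so its exponential moment is at most $e^{e-1}$. Thus $|S\cap S'|$ has $L_D$ norm at most $CD$. By Khintchine's inequality, $\alpha_j$ has $L_D$ norm at most $\sqrt{D/m}$. Since $m\le q$, Minkowski's inequality bounds the $L_D$ norm of $\vartheta\,\Xi$ by
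$$
z:=\frac{CD^{5/2}}{\varepsilon^2q\sqrt m}\le\frac12 .
$$

*Step 5: Summation.* Let $\mathcal L$ be the projection of $d\mathbb P/d\mathbb Q$ onto the statistics of degree at most $D$. By orthogonality of the Hoeffding components,
$$
\|\mathcal L\|^2=\mathbb E\sum_{|U_1|+\dots+|U_n|\le D}\ \prod_{u=1}^n\langle L_{U_u},L'_{U_u}\rangle .
$$
Group the terms by the number $h$ of nonempty sets. Only sets of size at least two contribute, so
$$
\|\mathcal L-1\|^2\le\sum_{h\ge1}\Big(n\varepsilon^2\sum_{k\ge2}z^k\Big)^h\le\sum_{h\ge1}(2n\varepsilon^2z^2)^h\le\Delta .
$$
The last step uses $2n\varepsilon^2z^2\le\Delta/2\le1/2$. The Cauchy–Schwarz inequality now gives (iii). ∎

**Proof of Corollary 1.** For (a), the zero pilot is $s$-accurate with $s=C\sqrt q$, and Lemma 1 applies with no contamination.

For (b), $n\ge Cq^{1+1/(2d)}$ gives $\tau^2\le2$, and Theorem 1 applies. At $n=\lfloor cq(q/\log q)^{1/(2d)}\rfloor$ we have $n\ge q\log p$ and $\varepsilon\tau\ge\sqrt{\log n}$, so Theorem 2 applies. Fewer observations cannot reduce the minimax risk.

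Part (c) follows from Theorem 3, since $\bar\tau^2\le2$ at both sample sizes. Part (d) follows from Theorem 4, since $\Delta\le Cq^{-\eta/6}$. ∎
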